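# Differential approximation of MIN SET COVER in terms of the set size and the optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the differential approximation of MIN SET COVER and MIN WEIGHTED SET COVER with sets of cardinality at most $\Delta$. Let $\tau<1$ be the weight of an optimal cover divided by the weight of the whole family. We give a randomized polynomial algorithm with expected differential ratio $\Omega(\Delta^{-\theta(\tau)}/\log^2\Delta)$, for an explicit function $\theta(\tau)\le\tau$. Assuming the Unique Games Conjecture and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, we prove that the exponent $\theta(\tau)$ is optimal for $3/4<\tau<1$, and on an explicit interval ending at each of $1/2,1/3,1/4,\dots$ We then give a second randomized polynomial algorithm, whose expected ratio is $\Omega(\log^2\Delta/\Delta)$ on every instance. For large fixed $\Delta$, this is optimal up to a constant factor unless $\mathbf{NP}\subseteq\mathbf{BPP}$. For large $\Delta$, these results improve the ratios of order $1/\Delta$ of Bazgan, Monnot, Paschos and Serrière, and the later ratio $\Omega(\log\Delta/(\Delta\log\log\Delta))$ of Agnarsson, Halldórsson and Losievskaja.

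## 1 Introduction

An instance of MIN WEIGHTED SET COVER is a family $(S_v)_{v\in V}$ of $m$ sets with union $C$, together with positive weights $w_v$. One seeks a subfamily of minimum weight whose union is still $C$. In MIN SET COVER all weights equal 1. Throughout, $\Delta\ge3$ is an upper bound on the cardinalities $|S_v|$.

**Definition 1.** The *hypergraph of the instance* has vertex set $V$ and, for each $c\in C$, the edge $\{v: c\in S_v\}$. A set $J\subseteq V$ is *independent* if it contains no edge.

**Remark 1.** This hypergraph has maximum degree at most $\Delta$, and its edges may have any size. A set $J$ is independent exactly when $V\setminus J$ is a cover.

The worst cover has weight $\omega=w(V)$. If opt is the optimal weight, the heaviest independent set has weight $\alpha=\omega-\mathrm{opt}$. The *differential ratio* [9] of the cover $V\setminus J$ is
$$\frac{\omega-w(V\setminus J)}{\omega-\mathrm{opt}}=\frac{w(J)}{\alpha}.$$
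We put $\tau=\mathrm{opt}/\omega$ and assume $0<\tau<1$. Our algorithms return $J$, and we bound their expected ratio. Polynomially many repetitions give half of that bound with high probability.

Bazgan, Monnot, Paschos and Serrière [5] proved that the greedy algorithm has differential ratio at least $1.365/\Delta$ for large $\Delta$. They also obtained $2/(\Delta+1)$ by local search, and $1/\Delta$ with weights. Halldórsson and Losievskaja [11] showed that the greedy ratio is exactly $2/(\Delta+1)$, and reached about $5/(\Delta+3)$ by local search. The best asymptotic ratio we know in the literature is $\Omega(\log\Delta/(\Delta\log\log\Delta))$, obtained through semidefinite programming by Agnarsson, Halldórsson and Losievskaja [1].

More is known when the hypergraph is a graph, that is, for MIN VERTEX COVER. There, Bansal, Gupta and Guruganesh [4] achieve $\log^2\Delta/\Delta$ up to powers of $\log\log\Delta$, in time exponential in $\Delta$. The following limit also comes from graphs. It is due to Austrin, Khot and Safra [2] under the Unique Games Conjecture, a hypothesis removed by Bhangale and Khot [6].

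**Proposition 1.** ([2, 6]) *There is a constant $c$ such that, for every sufficiently large fixed $\Delta$, no randomized polynomial algorithm achieves differential ratio $c\ln^2\Delta/\Delta$ for MIN SET COVER, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.*

The hard instances behind Proposition 1 have $\tau$ very close to 1. Our main question is which power of $\Delta$ can be achieved for a given $\tau$. For $0<\tau\le1$, let $k\ge2$ be the integer with $1/k<\tau\le1/(k-1)$, and set
$$\theta(\tau)=\tau-\frac{(k\tau-1)\bigl(1-(k-1)\tau\bigr)}{2k\tau-1}. \tag{1}$$
For example, $\theta(\tau)=(6\tau^2-4\tau+1)/(4\tau-1)$ for $\tau\ge1/2$.

In Section 2 we achieve the ratio $\Omega(\Delta^{-\theta(\tau)}/\log^2\Delta)$. In Section 3, assuming the Unique Games Conjecture and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, we show that this exponent is best possible for
$$\tau\in\left(\tfrac34,1\right)\cup\left(\tfrac49,\tfrac12\right]\cup\left(\tfrac5{16},\tfrac13\right]\cup\cdots.$$
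In Section 4 we achieve $\Omega(\log^2\Delta/\Delta)$ for all $\tau$, which matches Proposition 1. Both algorithms allow weights and run in polynomial time even when $\Delta$ is part of the input.

Some bounds that depend on $\tau$ were already available. If $\tau<1/j$ is fixed, one can keep the sets of value below $1/j$ in an optimal fractional cover. They span only edges with more than $j$ vertices, so random sampling gives a ratio of order $\Delta^{-1/j}$. This gives nothing beyond $1/\Delta$ for $\tau\ge1/2$, and $\theta(\tau)<1/j$ whenever it applies. Guruswami and Sinop [10] proved that the sampling bound is nearly optimal for 2-colourable $r$-uniform hypergraphs, $r\ge4$. Krivelevich, Nathaniel and Sudakov [17] applied semidefinite programming to 3-uniform hypergraphs with large independent sets.

For graphs and $\tau>1/2$, the rounding of Karger, Motwani and Sudan [14] and Halperin [12] gives the exponent $2\tau-1$. Since $\theta(\tau)-(2\tau-1)=2\tau(1-\tau)/(4\tau-1)$, our conditional lower bound separates MIN SET COVER from MIN VERTEX COVER by a power of $\Delta$ for $3/4<\tau<1$. The separation comes from mixing edges of two consecutive sizes.

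We shall use the following quantities attached to $\tau$:
$$x=k\tau-1,\qquad A=\frac{k(\tau-x)}{x},\qquad B=\frac{(k+1)x}{\tau+x},\qquad \zeta=k+\frac{A}{A+B}. \tag{2}$$

**Remark 2.** We have $A\ge0$ and $B=k(k+1)/(2k+A)$. Thus $B\ge1$ if $A\le1$, and so $A+B\ge1$ always. Substitution gives
$$\frac1{\zeta-1}=\frac{k\tau^2+x^2}{2k\tau-1}=\theta(\tau).$$
The function $\theta$ is continuous, with $\theta(1/j)=1/j$. Between these points its derivative is $\frac{k+1}2\bigl(1-(1+2x)^{-2}\bigr)$. This lies in $[0,2]$ because $0<x\le1/(k-1)$.

## 2 A threshold algorithm for MIN WEIGHTED SET COVER

Consider the following semidefinite program in vectors $y_0$ and $y_v$, $v\in V$:
$$
\begin{aligned}
\text{maximize }\ &\textstyle\sum_v w_vq_v\\
\text{subject to }\ &|y_0|=1,\qquad q_v=|y_v|^2=\langle y_v,y_0\rangle,\qquad \langle y_u,y_v\rangle\ge0,\\
&\textstyle\sum_{u\in e\setminus\{v\}}\langle y_u,y_v\rangle\le(|e|-2)\,q_v\quad\text{for every edge $e$ and every } v\in e.
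\end{aligned}\tag{3}
$$
An independent set $J$ gives a feasible solution, with $y_v=y_0$ on $J$ and $y_v=0$ elsewhere. Hence the optimum $\alpha^*$ is at least $\alpha$. As is customary, we ignore numerical precision in solving (3) and in sampling real random variables.

For $q_v>0$ put $a_v=y_v/q_v-y_0$. Then
$$|a_v|^2=\frac1{q_v}-1,\qquad \langle a_u,a_v\rangle=\frac{\langle y_u,y_v\rangle}{q_uq_v}-1. \tag{4}$$

A Gaussian threshold, as in [14], destroys small edges, whose vectors are negatively correlated. It can favour large edges, whose vectors may be positively correlated. The following algorithm, called THRESHOLD, balances the two effects by adding independent sampling. Write $L=\ln\Delta$.

1. Solve (3) and set $\sigma=1-\alpha^*/\omega+1/L$. If $\sigma\ge1$, run the $1/\Delta$-approximation algorithm of [5] and stop.
2. Set $q=1-\sigma$ and $U=\{v:q_v\ge q\}$. Compute $k,A,B,\zeta$ with $\sigma$ in place of $\tau$, and set
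$$s=\frac1{A+B},\qquad \mu=\Delta^{-\theta(\sigma)},\qquad t=\sqrt{2s\ln(1/\mu)}.$$
3. Draw centred jointly Gaussian variables $(g_v)_{v\in U}$ with variance 1 and covariances $(q/\sigma)\langle a_u,a_v\rangle$ for $u\ne v$.
4. Form $J_0$ by keeping each $v$ with $g_v\ge t$ independently with probability $\mu^{1-s}/(6(1+t))$.
5. Return the set $J$ of vertices of $J_0$ that belong to no edge contained in $J_0$.

Step 3 is possible because $(q/\sigma)|a_v|^2\le1$ on $U$. The prescribed matrix is therefore a Gram matrix plus a nonnegative diagonal matrix.

**Theorem 1.** *Algorithm THRESHOLD achieves for MIN WEIGHTED SET COVER an expected differential ratio of at least*
$$\frac{\Delta^{-\theta(\tau)}}{1600\ln^2\Delta}.$$

**Proof.** We have $\sigma\le\tau+1/L$. If the algorithm stops in Step 1, Remark 2 gives $\theta(\tau)\ge1-2/L$. Then $1/\Delta\ge \mathrm e^{-2}\Delta^{-\theta(\tau)}$, which suffices.

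Assume now that $\sigma<1$. Remark 2 gives $\mu\ge \mathrm e^{-2}\Delta^{-\theta(\tau)}$. Since $\alpha^*\le w(U)+q\omega$, we also have $w(U)\ge\omega/L$. The standard bound $\Pr[g_v\ge t]\ge \mathrm e^{-t^2/2}/(3(1+t))$ yields
$$\Pr[v\in J_0]\ge\frac{\mu}{18(1+t)^2}\qquad(v\in U). \tag{5}$$

Let $e\subseteq U$ be an edge of size $\ell$. Then $\ell\ge2$, since (3) forces $q_v=0$ on an edge of size 1. For $v\in e$, (3) and (4) give
$$\sum_{u\in e\setminus\{v\}}\langle a_u,a_v\rangle\le\frac{\ell-2}q-(\ell-1).$$
Consequently
$$\operatorname{Var}\Big(\sum_{v\in e}g_v\Big)\le\ell\Big(1+\frac{\ell-2-(\ell-1)q}{\sigma}\Big)=\frac{\ell(\ell\sigma-1)}{\sigma}.$$
The event $e\subseteq J_0$ requires $\sum_{v\in e}g_v\ge\ell t>0$. It has probability zero unless $\ell\sigma>1$, that is, unless $\ell\ge k$. In that case the Gaussian tail bound gives
$$\Pr[e\subseteq J_0]\le\frac{\mu^{f(\ell)}}{36(1+t)^2},\qquad\text{where}\quad f(\ell)=(1-s)\ell+s\,\frac{\ell\sigma}{\ell\sigma-1}.$$

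The function $f$ is convex on $(1/\sigma,\infty)$. Moreover,
$$f(k)=k+sA=\zeta,\qquad f(k+1)=k+1-sB=\zeta.$$
Hence $f(\ell)\ge\zeta$ for every integer $\ell\ge k$.

Each vertex lies in at most $\Delta$ edges, and $\Delta\mu^{\zeta}=\mu$ by Remark 2. Subtracting from (5), we obtain $\Pr[v\in J]\ge\mu/(36(1+t)^2)$ for $v\in U$. Finally $t^2\le2L$, so $(1+t)^2\le6L$, and
$$\mathbb E\,w(J)\ge\frac{\omega\mu}{216L^2}\ge\frac{\omega\,\Delta^{-\theta(\tau)}}{1600L^2}.$$
Since $\omega\ge\alpha$, the theorem follows. ∎

## 3 Tightness of the exponent for MIN SET COVER

A *unique game* is a bipartite multigraph whose edges, called constraints, are triples $(a,b,\pi)$. Here $a$ is a left vertex, $b$ is a right vertex, and $\pi$ is a permutation of $\{1,\dots,R\}$. A labelling $\lambda$ satisfies the constraint if $\lambda(a)=\pi(\lambda(b))$.

The Unique Games Conjecture [15] states that for every $\gamma>0$ there is an $R$ for which the following two cases are NP-hard to distinguish: some labelling satisfies at least a fraction $1-\gamma$ of the constraints, or none satisfies more than a fraction $\gamma$. A proof has been announced in [20]. We keep the conjecture as an explicit hypothesis.

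**Theorem 2.** *Assume the Unique Games Conjecture and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. Let $k\ge2$, and let $\tau<1$ satisfy*
$$\frac{k+1}{k^2}<\tau\le\frac1{k-1}. \tag{6}$$
*For every $\varepsilon>0$ and every sufficiently large fixed $\Delta$, no randomized polynomial algorithm achieves expected differential ratio $\Delta^{-\theta(\tau)+\varepsilon}$ on all MIN SET COVER instances with sets of cardinality at most $\Delta$ and $\mathrm{opt}\le\tau m$.*

The main ingredient is a Gaussian inequality. It says that no function avoids edges of sizes $k$ and $k+1$ simultaneously with a better exponent than the rule used in THRESHOLD. For $\ell\in\{k,k+1\}$ and $\varphi:\mathbb R^R\to[0,1]$, put
$$\rho_\ell=1-\frac1{(\ell-1)\tau},\qquad \Lambda_\ell(\varphi)=\mathbb E\prod_{i=1}^{\ell}\varphi(G^i).$$
Here $G^1,\dots,G^\ell$ are jointly Gaussian standard vectors in $\mathbb R^R$, with cross-covariance $\rho_\ell\,\mathrm{Id}$ between any two.

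**Lemma 1.** *Assume (6). If a measurable function $\varphi:\mathbb R^R\to[0,1]$ has Gaussian mean $\mu$, then*
$$\max\{\Lambda_k(\varphi),\Lambda_{k+1}(\varphi)\}\ge\mu^\zeta.$$

**Proof.** Both sides are continuous under $L^1$ convergence of $\varphi$. We may therefore assume that $\varphi$ is smooth, has bounded derivatives, and is bounded away from zero. We use two facts, both proved in Lehec [18, Sections 2.4 and 2.5].

(a) *The Boué–Dupuis inequality* [7]. If $Z$ is a standard Brownian motion, $F$ a bounded functional of its path, and $h$ an adapted square-integrable process, then
$$\ln\mathbb E\,\mathrm e^{F(Z)}\ge\mathbb E\,F\Big(Z+\int_0^{\cdot}h_s\,ds\Big)-\frac12\,\mathbb E\int_0^1|h_s|^2ds.$$

(b) *Föllmer's drift.* For a standard Brownian motion $W$ in $\mathbb R^R$, there is a bounded martingale $(v_s)_{0\le s\le1}$, given by a fixed adapted functional of $W$, such that
$$\mathbb E\ln\varphi\Big(W_1+\int_0^1v_s\,ds\Big)=\ln\mu+\frac12\int_0^1\mathbb E|v_s|^2ds.$$

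Lehec applies such drifts to correlated Brownian motions to prove the reverse Brascamp–Lieb inequality. Here we also let the correlation depend on time, and we redistribute the drift accordingly.

Let $Q$ be the measure on $[0,1]$ with $Q([0,s])=\mathbb E|v_s|^2$. Integrals against $dv$ will include an initial jump $v_0$ at time 0. With this convention,
$$\int_0^1v_s\,ds=\int(1-z)\,dv_z,\qquad\int_0^1\mathbb E|v_s|^2ds=\int(1-z)\,dQ(z).$$

Condition (6) means that $0\le A<1$. Set $t=\rho_{k+1}=x/(k\tau)\in(0,1)$, and note that $(k-1)\rho_k=-At$. We construct standard Brownian motions $W^1,\dots,W^\ell$ whose increments after time $t$ are independent. Before time $t$ they are coupled as follows:

- if $\ell=k$, their increments have pairwise correlation $-A/(k-1)$;
- if $\ell=k+1$, they coincide.

In both cases the endpoints $W^i_1$ have pairwise correlation $\rho_\ell$. Write $d(W^1,\dots,W^\ell)=\Sigma_s^{1/2}dZ_s$, where $\Sigma_s$ is the covariance matrix just described and $Z$ is standard.

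For $s\le t$, let $b(s)=1-A$ if $\ell=k$, and $b(s)=k+1$ if $\ell=k+1$. For $s>t$, let $b(s)=1$. Put $T_\ell(z)=\int_z^1b(s)\,ds$. Let $v^i$ be the drift (b) of $W^i$, and define
$$u^i_s=b(s)\int_{[0,s]}\frac{1-z}{T_\ell(z)}\,dv^i_z.$$
The integrand is bounded and equals 1 for $z\ge t$. Exchanging the integrals shows that $\int_0^1u^i_s\,ds=\int_0^1v^i_s\,ds$.

Let $u_s=(u^1_s,\dots,u^\ell_s)$. There is an adapted process $h$ with $\Sigma_s^{1/2}h_s=u_s$ and $|h_s|^2\le|u_s|^2/b(s)$. Indeed, if $\ell=k$ or $s>t$, then $b(s)>0$ is the least eigenvalue of $\Sigma_s$. If $\ell=k+1$ and $s\le t$, the $u^i_s$ coincide, so $u_s$ lies in the eigenspace of $\Sigma_s$ with eigenvalue $k+1$. The martingale isometry now gives
$$\mathbb E\int_0^1|h_s|^2ds\le\ell\int\frac{(1-z)^2}{T_\ell(z)}\,dQ(z).$$
Apply (a) to $F=\sum_i\ln\varphi(W^i_1)$, and use (b) for each term. We get
$$\ln\Lambda_\ell\ge\ell\ln\mu+\frac12\int(1-z)\,c_\ell(z)\,dQ(z),\qquad c_\ell(z)=\ell\Big(1-\frac{1-z}{T_\ell(z)}\Big). \tag{7}$$

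For $z\ge t$, both $c_k$ and $c_{k+1}$ vanish. For $z<t$, set $y=(t-z)/(1-z)\in(0,t]$. Then $T_k(z)=(1-z)(1-Ay)$ and $T_{k+1}(z)=(1-z)(1+ky)$, so
$$B\,c_k(z)+A\,c_{k+1}(z)=kAy\left(\frac{k+1}{1+ky}-\frac{B}{1-Ay}\right).$$
The expression in parentheses decreases with $y$. It vanishes at $y=t$, because $1+kt=(\tau+x)/\tau$ and $1-At=x/\tau$. Hence $Bc_k+Ac_{k+1}\ge0$ everywhere, and (7) yields
$$B\ln\Lambda_k+A\ln\Lambda_{k+1}\ge\bigl(kB+(k+1)A\bigr)\ln\mu=(A+B)\,\zeta\ln\mu.\qquad∎$$

We also need the invariance principle. Give $\{0,1\}^R$ the product measure in which each bit has mean $q\in(0,1)$. Let $\mathcal T$ be the noise operator that resamples each bit with probability $\eta$. The influence $\mathrm{Inf}_j(f)$ is the expected variance of $f$ in coordinate $j$. It is convex in $f$, and $\sum_j\mathrm{Inf}_j(\mathcal Tf)\le1/\eta$ when $f$ takes values in $[0,1]$.

**Fact 1.** (Isaksson and Mossel [13, Section 3]) *Fix $\eta\in(0,1)$ and a distribution $\mathcal D$ on $\{0,1\}^\ell$ whose bits have mean $q$ and pairwise correlation $\rho_\ell$. There is $\kappa>0$, independent of $R$, with the following property. Let $f:\{0,1\}^R\to[0,1]$ be such that all influences of $\mathcal Tf$ are at most $\kappa$. Let $\varphi$ be the multilinear expansion of $\mathcal Tf$ in the standardized bits, evaluated on $\mathbb R^R$ and truncated to $[0,1]$. Then*
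$$|\mathbb E\varphi-\mathbb Ef|\le\eta,\qquad\Big|\mathbb E\prod_{i=1}^\ell\mathcal Tf(\xi^i)-\Lambda_\ell(\varphi)\Big|\le\eta,$$
*where the $R$ columns $(\xi^1_j,\dots,\xi^\ell_j)$ are independent with law $\mathcal D$.*

This is the invariance principle for Lipschitz test functions, applied to a product of truncations.

**Proof of Theorem 2.** We use the long-code scheme of [16], followed by random sparsification as in [2, 10]. When $\rho_k=0$, the test on $k$-tuples is a pairwise independent test in the sense of [3].

*Parameters.* We may assume $\varepsilon<\theta(\tau)$. Choose a rational $\sigma<\tau$ that satisfies (6) and $\theta(\sigma)>\theta(\tau)-\varepsilon/4$. In this proof, $\zeta$ and $\rho_\ell$ refer to $\sigma$. Put
$$q=1-\sigma,\qquad\mu=\Delta^{-\theta(\sigma)+\varepsilon/4}.$$
Fix a positive rational $\eta\le\min\{\Delta^{-2},\ \mu^\zeta/(2\zeta+6)\}$.

For $\ell\in\{k,k+1\}$, define $\mathcal D_\ell$ as follows. With probability $\ell q/(\ell-1)\le1$, take a uniformly random string with exactly one zero. Otherwise take the all-zero string. Each bit has mean $q$, and two given bits are both 1 with probability $q(\ell-2)/(\ell-1)$. Their correlation is therefore $\rho_\ell$. The all-one string never occurs.

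Take $\kappa\le1$ from Fact 1, valid for both distributions. Consider a unique game with $\gamma<\eta^2\kappa^2/4$.

*The test.* Let $\Omega$ be the set of pairs $(b,\xi)$, where $b$ is a right vertex and $\xi\in\{0,1\}^R$. Give it the probability measure in which $b$ is chosen proportionally to its degree and $\xi$ has independent bits of mean $q$. Generate a random tuple of points of $\Omega$ as follows.

1. Choose $\ell\in\{k,k+1\}$ uniformly, and a left vertex $a$ proportionally to its degree.
2. Choose $\ell$ independent uniform constraints $(a,b_i,\pi_i)$ at $a$.
3. Choose $\xi^1,\dots,\xi^\ell$ with independent columns of law $\mathcal D_\ell$. Then resample each bit with probability $\eta$.
4. Output the points $(b_i,\xi^i\circ\pi_i)$, $1\le i\le\ell$.

Each point of the tuple is distributed according to the measure on $\Omega$.

Suppose that $\lambda$ satisfies a fraction $1-\gamma$ of the constraints. The set $\Omega_\lambda=\{(b,\xi):\xi_{\lambda(b)}=1\}$ has measure $q$. It can contain the tuple only if a chosen constraint is violated or a bit in column $\lambda(a)$ is resampled. This has probability at most $(k+1)(\gamma+\eta)\le2(k+1)\eta$.

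Suppose instead that no labelling satisfies more than a fraction $\gamma$. We claim that every $F:\Omega\to[0,1]$ of mean at least $\mu$ satisfies
$$\mathbb E\prod_iF(b_i,\xi^i\circ\pi_i)\ge\mu^\zeta/4. \tag{8}$$
Write $F_b=F(b,\cdot)$. Let $f_a(\xi)$ be the average of $F_b(\xi\circ\pi)$ over the constraints at $a$. Call $a$ *bad* if $\mathrm{Inf}_j(\mathcal Tf_a)>\kappa$ for some $j$, and label a bad vertex with such a $j$.

By convexity, at least a fraction $\kappa/2$ of the constraints at a bad vertex then satisfy $\mathrm{Inf}_{\pi^{-1}(j)}(\mathcal TF_b)\ge\kappa/2$. Each $\mathcal TF_b$ has at most $2/(\eta\kappa)$ coordinates of such influence. Label $b$ with a random one, if there is any. If the bad vertices had measure at least $\eta$, this labelling would satisfy an expected fraction at least $\eta^2\kappa^2/4>\gamma$. So they have measure less than $\eta$.

Given $a$ and $\ell$, the expectation in (8) is the product expectation of Fact 1 for $f_a$. If $a$ is not bad, Fact 1 and Lemma 1 show that it is at least $(\mathbb Ef_a)^\zeta-(\zeta+1)\eta$ for one of the two values of $\ell$. By Jensen's inequality, the left side of (8) is thus at least $\frac12(\mu^\zeta-(\zeta+2)\eta)$. This proves the claim.

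*The instance.* Choose a large $N$, polynomial in the size of the game, such that the measure of each point of $\Omega$ is a multiple of $1/N$. Replace a point of measure $j/N$ by $j$ vertices. Draw $M=\lfloor\Delta N/(8k+8)\rfloor$ independent tuples. In each tuple, replace every point independently by a uniform one of its vertices, and make the resulting set an edge. Finally, delete all vertices of degree greater than $\Delta$, together with their edges.

The result is the hypergraph of a MIN SET COVER instance with sets of cardinality at most $\Delta$. Before deletion, each degree is binomial with mean at most $\Delta/8$. By Chernoff's bound, the expected number of deleted vertices is at most $2^{-\Delta}N$.

In the first case, $\Omega_\lambda$ gives $qN$ vertices, which contain at most $2(k+1)\eta M\le N/(4\Delta)$ edges in expectation. With probability at least $0.9$, we therefore have $m\ge N-O(N/\Delta)$ and $\mathrm{opt}\le\sigma N+O(N/\Delta)$. For large $\Delta$, this implies $\mathrm{opt}\le\tau m$ and $\alpha\ge(1-\tau)N/2$. An algorithm with the stated ratio then returns an independent set of expected size at least
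$$\tfrac12(1-\tau)N\Delta^{-\theta(\tau)+\varepsilon}\ge2\mu N.$$
So $O(1/\mu)$ runs find one of size at least $\mu N$ with probability at least $0.9$.

In the second case, apply (8) to the function that records which fraction of the vertices of each point lies in a given set. A set of $\lceil\mu N\rceil$ vertices contains no sampled edge with probability at most $\exp(-M\mu^\zeta/4)$. There are at most $(\mathrm e/\mu)^{\lceil\mu N\rceil}$ such sets. The quantity $\Delta\mu^{\zeta-1}=\Delta^{\varepsilon(\zeta-1)/4}$ grows faster than $\ln(\mathrm e/\mu)$. Hence, for large $\Delta$, with probability at least $0.9$ there is no independent set of size at least $\mu N$, either before or after the deletion.

The algorithm would thus distinguish the two cases in randomized polynomial time. ∎

## 4 Local stationarity and MIN WEIGHTED SET COVER

When $1-\tau$ is of order $1/\log\Delta$, Theorem 1 gains nothing over $1/\Delta$. To handle this range, we remove the large edges by sampling and run simulated annealing on the remaining graph.

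The analysis does not require the Markov chain to mix. It follows the principle of locally stationary distributions of Liu, Mohanty, Raghavendra, Rajaraman and Wu [19], who applied it to triangle-free graphs; see also Davies and Tan [8]. In our setting the local input is inequality (10) below, an analogue of Hoffman's eigenvalue bound.

Call a graph *$r$-representable*, for $r\ge1$, if there are vectors $a_v$ with $|a_v|^2\le r$ for all vertices and $\langle a_u,a_v\rangle\le-1$ on all edges. This is a rescaled vector colouring [14]. In this section $d\ge3$ is real, and
$$L=\ln d,\qquad\beta(r)=-\ln\bigl(1-d^{-1/(4r)}\bigr).$$

**Lemma 2.** *Given $r$, $d$ and an $r$-representable graph with $N\ge1$ vertices and at most $dN$ edges, one can find, in time polynomial in $N$ and $d$, an independent set of expected size at least $NL/(320\,\beta(r)\,d)$.*

**Proof.** Write $\beta=\beta(r)$. The minimum-degree greedy algorithm gives an independent set of size at least $\max\{1,N/(3d)\}$. This suffices if $\beta\ge L$.

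Otherwise $p_0=d^{-1/(4r)}$ is smaller than $1-1/d$, which implies $r\le dL/4$. Put $K=rNd^2$ and $n=\lceil K^2N^2\rceil$. Let $p_0<p_1<\dots<p_n=1-1/d$ be equally spaced, with spacing $\eta\le1/n$.

For a vertex set $I$, let $e(I)$ be the number of edges inside $I$, and let $d_I(v)$ be the number of neighbours of $v$ in $I$. Given $p$, put $h_v=p^r(1-p)^{d_I(v)}\le1$. Run the following procedure.

1. Put each vertex in $I$ independently with probability $z=L/(8\beta d)$.
2. For $j=1,\dots,n$, set $p=p_j$ and choose a uniform vertex $v$. Resample its membership, putting it in $I$ with probability $h_v/(1+h_v)$.
3. Delete one endpoint of each edge inside $I$. Return the larger of the resulting set and the greedy set.

For a law $\pi$ of $I$ with Shannon entropy $H(\pi)$, define
$$\Phi(\pi,p)=H(\pi)+r\ln p\cdot\mathbb E|I|+\ln(1-p)\cdot\mathbb E\,e(I).$$
This function is concave in each argument. We first show that Step 2 decreases it by at most 1 in total.

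Fix $\pi$ and $p\in[p_0,p_n]$. Let $X_v$ be the indicator of $v\in I$, and put
$$\epsilon_v=\mathbb E\left|\Pr[X_v=1\mid (X_u)_{u\ne v}]-\frac{h_v}{1+h_v}\right|,\qquad\epsilon=\sum_v\epsilon_v.$$
Resampling $v$ increases $\Phi$ by the expected relative entropy of the old conditional law of $X_v$ with respect to the new one. By Pinsker's inequality this is at least $2\epsilon_v^2$. By concavity and Cauchy–Schwarz, resampling a uniform vertex therefore increases $\Phi$ by at least $2\epsilon^2/N^2$.

Next we bound the effect of changing $p$. Let $D_v=X_v-h_v(1-X_v)\in[-1,1]$. If $Y$ is a function of $I$ that does not depend on $X_v$ and satisfies $|Y|\le1$, then
$$|\mathbb E\,D_vY|\le2\epsilon_v. \tag{9}$$
Put $c=p/(1-p)$. We apply (9) in three ways.

- Since $D_v^2\le2X_v-D_v$, we have $\mathbb ED_v^2\le2\mathbb EX_v+2\epsilon_v$.
- If $u\ne v$ are not adjacent, then $|\mathbb ED_uD_v|\le2\epsilon_v$.
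- If they are adjacent, let $D_u^0$ be $D_u$ evaluated with $X_v=0$. Checking both values of $X_v$ gives
$$D_uD_v=D_u^0D_v+cX_v(X_u-D_u).$$
Hence $|\mathbb ED_uD_v-c\,\mathbb EX_uX_v|\le2\epsilon_v+2c\epsilon_u$.

All inner products of the $a_v$ have absolute value at most $r$, and those on edges are at most $-1$. Therefore
$$0\le\mathbb E\Big|\sum_vD_va_v\Big|^2\le2r\,\mathbb E|I|-2c\,\mathbb E\,e(I)+2rN(1+c)\,\epsilon. \tag{10}$$
Since $p(1-p)\ge d^{-2}$, it follows that
$$\frac{\partial\Phi}{\partial p}=\frac{r\,\mathbb E|I|-c\,\mathbb E\,e(I)}p\ge-\frac{rN\epsilon}{p(1-p)}\ge-K\epsilon.$$

In iteration $j$, evaluate $\epsilon$ at $p_j$ and at the law before resampling. By concavity in $p$, moving from $p_{j-1}$ to $p_j$ changes $\Phi$ by at least $-\eta K\epsilon$. The whole iteration thus changes it by at least
$$-\eta K\epsilon+\frac{2\epsilon^2}{N^2}\ge-\frac{\eta^2K^2N^2}8.$$
Summed over the $n$ iterations, the loss is at most 1.

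It remains to estimate $\Phi$ at both ends. We have $\beta\ge p_0\ge d^{-1/4}$, so $z\le d^{-1/2}$. Initially, therefore,
$$\Phi\ge Nz\Big(\ln\frac1z-\frac L4-\beta dz\Big)\ge\frac{NzL}8=\frac{NL^2}{64\beta d}.$$
Comparing with the law proportional to $d^{-|I|}$ shows that every law satisfies $H(\pi)\le L\,\mathbb E|I|+N\ln(1+1/d)$. So at the end of Step 2,
$$\Phi\le L\,\mathbb E\bigl(|I|-e(I)\bigr)+N/d.$$
The expected output size $Z$ is at least each of $\mathbb E(|I|-e(I))$, $N/(3d)$ and 1. Thus $NL^2/(64\beta d)\le(L+4)Z\le5LZ$. ∎

**Lemma 3.** *Given $r$, $d$ and a vertex-weighted $r$-representable graph on a set $U$, with maximum degree at most $d$, one can find in polynomial time an independent set of expected weight at least $w(U)L/(1280\,\beta(r)\,d)$.*

**Proof.** Let $\nu=\max_vw_v/(2|U|)$. Discard the vertices lighter than $\nu$, which loses at most half of the weight. For the others put $i_v=\lfloor\log_2(w_v/\nu)\rfloor$.

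Build an unweighted graph whose vertices are the pairs $(v,\xi)$ with $\xi\in\{0,1\}^{i_v}$. Join $(u,\xi)$ and $(v,\xi')$ when $uv$ is an edge and one of the two strings is a prefix of the other. The number $N$ of vertices satisfies $w(U)/(4\nu)\le N\le2|U|^2$. An edge $uv$ produces $\max\{2^{i_u},2^{i_v}\}$ edges, so there are at most $dN$ edges in all. Assigning $a_v$ to each $(v,\xi)$ shows that the new graph is $r$-representable.

Let $J'$ be the independent set given by Lemma 2. Draw a uniform binary string of length $\max_vi_v$. Select $v$ if $(v,\xi)\in J'$, where $\xi$ is the prefix of length $i_v$. The selected vertices form an independent set. Given $J'$, its expected weight is $\sum_{(v,\xi)\in J'}w_v2^{-i_v}\ge\nu|J'|$. ∎

The following algorithm is called ANNEAL.

1. Solve (3) and discard the vertices with $q_v=0$. Set $d=2\sqrt\Delta$.
2. Sample each remaining vertex independently with probability $1/d$.
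3. Remove every sampled vertex that lies in a fully sampled edge of size at least 3, or in more than $d$ fully sampled edges of size 2. Let $V'$ be the set that remains, and let $G$ be the graph of the edges of size 2 inside $V'$.
4. For each $q\in\{q_v:v\in V'\}$, apply Lemma 3 with $r=1/q$ to the subgraph induced by $U_q=\{v\in V':q_v\ge q\}$.
5. Return the heaviest set found, or the empty set if $V'$ is empty.

**Theorem 3.** *Algorithm ANNEAL runs in polynomial time and achieves for MIN WEIGHTED SET COVER an expected differential ratio of at least $\ln^2\Delta/(288000\,\Delta)$. For large fixed $\Delta$, this is tight up to a constant factor unless $\mathbf{NP}\subseteq\mathbf{BPP}$.*

**Proof.** Every edge contained in $V'$ has size 2, so the output is independent in the hypergraph. On an edge $uv$ of $G$, (3) forces $\langle y_u,y_v\rangle=0$. By (4), the graph $G[U_q]$ is $(1/q)$-representable, and its degrees are at most $d$. Thus Lemma 3 applies.

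Fix $V'$, and let $Z$ be the conditional expected weight of the output. Lemma 3 gives
$$w(U_q)\le1280\,\frac{dZ}{L}\,\beta(1/q)$$
for the values of $q$ that are tried. Since $\beta(1/q)$ decreases with $q$, the same bound holds for all $q\in(0,1]$. Moreover,
$$\int_0^\infty\beta(1/q)\,dq=\frac4L\int_0^\infty-\ln(1-\mathrm e^{-s})\,ds=\frac{2\pi^2}{3L}.$$
Integrating, we obtain
$$\sum_{v\in V'}w_vq_v=\int_0^1w(U_q)\,dq\le\frac{9000\,dZ}{L^2}.$$

Given that $v$ is sampled, each of the two reasons for removing it in Step 3 has probability at most $\Delta/d^2=1/4$. This follows from the union bound for the first reason, and from Markov's inequality for the second. So a vertex with $q_v>0$ belongs to $V'$ with probability at least $1/(2d)$. Therefore
$$\mathbb EZ\ge\frac{\alpha^*L^2}{18000\,d^2}\ge\frac{\alpha\ln^2\Delta}{288000\,\Delta}.$$
Tightness is Proposition 1. ∎

## 5 Conclusions and open problems

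Theorem 3 and Proposition 1 determine the worst-case differential approximability of MIN SET COVER up to a constant factor, for large fixed $\Delta$ and assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$. The answer, $\log^2\Delta/\Delta$, is the same with and without weights. We have not optimized the constants, and for small $\Delta$ the guarantees of [5, 11] remain better. By Remark 1, all our results also hold for the standard approximation of maximum independent sets in hypergraphs of maximum degree $\Delta$.

Under the hypotheses of Theorem 2, Theorems 1 and 2 determine the optimal power of $\Delta$ on the intervals (6). Three questions remain open.

- What is the optimal exponent for $1/k<\tau\le(k+1)/k^2$? Theorem 1, together with Theorem 2 applied at $1/k$, places it between $1/k$ and $\theta(\tau)$. We do not claim that $\theta$ is optimal there.
- On the intervals (6), what is the correct factor of lower order in front of $\Delta^{-\theta(\tau)}$?
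- Can the ratio of Theorem 3 be achieved deterministically?

## References

[1] G. Agnarsson, M. M. Halldórsson, and E. Losievskaja. SDP-based algorithms for maximum independent set problems on hypergraphs. *Theoret. Comput. Sci.*, 470:1–9, 2013.

[2] P. Austrin, S. Khot, and M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory Comput.*, 7:27–43, 2011.

[3] P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Comput. Complexity*, 18:249–271, 2009.

[4] N. Bansal, A. Gupta, and G. Guruganesh. On the Lovász theta function for independent sets in sparse graphs. *SIAM J. Comput.*, 47, 2018. arXiv:1504.04767.

[5] C. Bazgan, J. Monnot, V. Th. Paschos, and F. Serrière. On the differential approximation of MIN SET COVER. *Theoret. Comput. Sci.*, 332:497–513, 2005. Preprint hal-00004057.

[6] A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. In *Proc. CCC*, 2019.

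[7] M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Ann. Probab.*, 26:1641–1659, 1998.

[8] E. Davies and B. Tan. Large independent sets via neighborhood block dynamics, Glauber dynamics, and local occupancy. arXiv:2611.02483, 2026.

[9] M. Demange and V. Th. Paschos. On an approximation measure founded on the links between optimization and polynomial approximation theory. *Theoret. Comput. Sci.*, 158:117–141, 1996.

[10] V. Guruswami and A. K. Sinop. The complexity of finding independent sets in bounded degree (hyper)graphs of low chromatic number. In *Proc. SODA*, 2011. ECCC TR10-111.

[11] M. M. Halldórsson and E. Losievskaja. Independent sets in bounded-degree hypergraphs. *Discrete Appl. Math.*, 157:1773–1786, 2009.

[12] E. Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. *SIAM J. Comput.*, 31:1608–1623, 2002.

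[13] M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. *Israel J. Math.*, 189:347–396, 2012. arXiv:0903.3362.

[14] D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *J. ACM*, 45:246–265, 1998.

[15] S. Khot. On the power of unique 2-prover 1-round games. In *Proc. STOC*, 2002.

[16] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37:319–357, 2007.

[17] M. Krivelevich, R. Nathaniel, and B. Sudakov. Approximating coloring and maximum independent sets in 3-uniform hypergraphs. *J. Algorithms*, 41:99–113, 2001.

[18] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.*, 49:885–899, 2013. arXiv:1006.3028.

[19] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. In *Proc. FOCS*, 2024. arXiv:2405.20849.

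[20] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
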